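# Graph Clustering with Surprise: Convexity and Parametric Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quality measure *surprise* rates a graph clustering by a hypergeometric tail probability. Fleck, Kappes and Wagner observed that its optima are Pareto optimal with respect to the numbers of intracluster edges and vertex pairs. We ask whether surprise ever selects a Pareto optimum that no linear tradeoff between these numbers can reach. We show that it never does: in every graph that is neither edgeless nor complete, each surprise-optimal clustering is optimal for the constant Potts model at some resolution. The proof also shows that the one-sided Fisher exact test has a convex acceptance region at all levels up to $1/16$. As a consequence, $O(\min\{m,(mn^2)^{1/3}\})$ Potts instances suffice to optimize surprise exactly. On trees, the running time drops from $O(n^5)$ to $O(n^3)$, and to $\tilde O(n^{5/3})$ for bounded degree.

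## 1 Introduction

A good clustering of a graph covers many edges with few vertex pairs, and quality measures differ in how they weigh these two goals. The simplest choice is to charge a fixed price $\gamma$, the *resolution*, for each pair inside a cluster. This is the *constant Potts model* (CPM) [18], a special case of the framework of Reichardt and Bornholdt [15]. Its optima are well understood, but $\gamma$ has to be supplied by the user.

*Surprise* [1,3] has no parameter. It is the probability that a random graph puts at least as many edges into the clusters as the input does. Fleck, Kappes and Wagner [6] proved that minimizing it is $\mathcal{NP}$-hard. They also noted that surprise and the linear measure of Reichardt and Bornholdt choose from the same Pareto front, with different tradeoffs. Their exact algorithms search this whole front, by up to $m+1$ integer linear programs in general and in $O(n^5)$ time on trees. A linear tradeoff, however, can only reach the part of the front that lies on its convex hull. This raises the question whether surprise ever needs the rest.

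Statements of this kind are familiar for convex objectives, such as the $\chi^2$ statistic in pattern mining [12]. In a similar spirit, Newman [13] relates the likelihood of the planted partition model to modularity with a resolution parameter. Traag, Krings and Van Dooren [17] scan the CPM optima and select one by a score related to surprise, as a heuristic. Closest to our question, Traag, Aldecoa and Delvenne [16] approximate the negative logarithm of surprise by a Kullback–Leibler divergence, which is convex. An approximation does not locate the exact optimum, though, and the exact function is not convex (Sect. 2). To our knowledge, the question has not been considered for surprise itself.

We show that every surprise-optimal clustering corresponds to a vertex of the convex hull, and is hence a CPM optimum. The main step is a convexity property of the hypergeometric tail that does not involve graphs. We then derive structural properties of optimal clusterings and faster exact algorithms.

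**Notation.** Let $G$ be a simple, undirected graph with $n$ vertices and $m$ edges. It has $p:=\binom n2$ vertex pairs, $q:=p-m$ non-edges and density $\rho:=m/p$. We assume $0<m<p$, since otherwise all clusterings have the same surprise. A clustering $\zeta$ is a partition of the vertex set. We write $i_p(\zeta)$ and $i_e(\zeta)$ for its numbers of intracluster pairs and edges, and set $z(\zeta):=(i_p(\zeta),i_e(\zeta))$.

With any point $z=(k,a)\in\mathbb R^2$ we associate
$$b:=k-a,\qquad c:=m-a,\qquad d:=q-b,\qquad (A,B,C,D):=(a,\,b+1,\,c+1,\,d).$$
For a clustering, $b$ counts the intracluster non-edges, and $c$ and $d$ count the intercluster edges and non-edges. We call $z$ a *table* if $a,b,c,d$ are nonnegative integers, whether or not it comes from a clustering. The symbol $\tilde O$ hides powers of $\log n$.

## 2 Definitions and Basic Properties

The surprise of a table $z=(k,a)$ is
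$$S(z):=\sum_{i=a}^{m}\binom ki\binom{p-k}{m-i}\Big/\binom pm. \tag{1}$$
This is also the $p$-value of the one-sided Fisher exact test for the entries $a,b,c,d$. A clustering is *optimal* if it minimizes $S(\zeta):=S(z(\zeta))$.

**Basic Properties.** We will move between tables along straight lines, so we extend $S$ to the convex set $\Omega:=\{z: B>0,\ C>0\}$. Let $\Gamma_A,\Gamma_B,\Gamma_C,\Gamma_D$ be independent gamma variables of scale $1$ with the indicated shapes, where a variable of nonpositive shape is $0$. Put
$$S(z):=\Pr(\Gamma_A\Gamma_D<\Gamma_B\Gamma_C). \tag{2}$$
Part (i) of the next lemma is a form of an identity of Altham [2].

**Lemma 1.** *The following statements hold.*

*(i) Definitions (1) and (2) agree on tables.*

*(ii) $S$ is positive and continuous on $\Omega$. Where $A,D>0$, it is smooth and less than $1$. Elsewhere it equals $1$.*

*(iii) Decreasing $a$ while fixing $k$ neither leaves $\Omega$ nor decreases $S$.*

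*Proof.* For (i), both values are $1$ if $a=0$ or $d=0$. Otherwise, order the $m$ edges and $q$ non-edges by independent uniform labels in $[0,1]$. Then (1) is the probability that the first $k$ items include at least $a$ edges, that is, that the $a$-th edge precedes the $(b+1)$-th non-edge. The labels of these two items are independent and distributed as $\Gamma_A/(\Gamma_A+\Gamma_C)$ and $\Gamma_B/(\Gamma_B+\Gamma_D)$. This gives (2).

Statements (ii) and (iii) hold because the gamma distribution is weakly continuous and stochastically increasing in its shape, and forms an exponential family for positive shapes. ∎

**Linear Tradeoffs.** For $\gamma\in(0,1)$, let $H_\gamma(k,a):=a-\gamma k$.

**Problem (CPM).** Given $G$ and $\gamma$, find a clustering $\zeta$ that maximizes $H_\gamma(z(\zeta))$.

Not every Pareto optimum solves an instance of CPM. In the wheel on five vertices, the point $(6,5)$ is Pareto optimal, but it lies strictly below the segment between the attainable points $(4,4)$ and $(10,8)$.

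Convexity of $-\ln S$ would prevent such a point from being optimal, but it fails even where $S$ is small. The table $(31,30)$ is the midpoint of $(5,5)$ and $(57,55)$. For $m=q\to\infty$, the three surprise values tend to $32\cdot2^{-31}$, $2^{-5}$ and $1654\cdot 2^{-57}$, respectively, and $32^2<1654$.

We therefore work with level sets. We say that $\gamma\in(0,1)$ *supports* a table $z$ if
$$H_\gamma(z')<H_\gamma(z)\quad\text{for every table } z'\ne z \text{ with } S(z')\ge S(z).$$

**Lemma 2.** *Every table with $b=0$ or $c=0$ is supported by some $\gamma$.*

*Proof.* Let $b=0$ and choose $\gamma>m/(m+1)$. Then $H_\gamma(z)\geq0$, while $H_\gamma$ is negative on all tables with an intracluster non-edge. On the remaining tables, $S(a',a')=\binom m{a'}/\binom p{a'}$ strictly decreases with $a'$ and $H_\gamma$ strictly increases.

Let $c=0$ and choose $\gamma<1/p$. Then $H_\gamma(z)>m-1$, so only tables $(k',m)$ compete. On these, $S=\binom{k'}m/\binom pm$ strictly increases with $k'$ and $H_\gamma$ strictly decreases. ∎

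**Mirror Symmetry.** Exchange $m$ with $q$, replace $(a,b,c,d)$ by $(d,c,b,a)$, and replace $\gamma$ by $1-\gamma$. By (2), this preserves $S$. It turns $k$ into $p-k$ and changes $H_\gamma$ only by an additive constant.

## 3 Convexity

The idea is to show that $S$ has no local minimum of small value along a line of suitable slope. If the tangent of the level curve through a table $z$ has such a slope, then $S$ is largest on this tangent at $z$, and the slope supports $z$. It then remains to confine the tangent slope to the suitable range.

Fix $z\in\Omega$ with $\alpha:=S(z)<1/2$. We call a slope $\gamma$ *admissible at $z$* if $\gamma_0\le\gamma\le\gamma_1$, where
$$\gamma_0:=\min\Big\{\alpha,\frac{C}{C+D}\Big\},\qquad \gamma_1:=\max\Big\{1-\alpha,\frac{A}{A+B}\Big\}.$$
Note that $0<\gamma_0<\gamma_1<1$, and that mirroring preserves admissibility. For admissible $\gamma$, define
$$f_\gamma(t):=S(k+t,\,a+\gamma t),\qquad \phi(y):=\ln(1-\gamma+\gamma e^y)-\gamma y,$$
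$$Y:=\ln\frac{\Gamma_A}{\Gamma_B}-\ln\frac{\gamma}{1-\gamma},\qquad Y':=\ln\frac{\Gamma_C}{\Gamma_D}-\ln\frac{\gamma}{1-\gamma}.$$
Then $\alpha=\Pr(Y<Y')$. The function $\phi$ is strictly convex, has its minimum $\phi(0)=0$, and tends to infinity in both directions. The density of $Y$ is proportional to
$$\exp\big(\varepsilon y-(A+B)\phi(y)\big),\qquad \varepsilon:=A-\gamma(A+B). \tag{3}$$
The same holds for $Y'$ with $C+D$ and $\varepsilon':=C-\gamma(C+D)$. In particular, both densities are log-concave.

Each value $x>0$ of $\phi(Y)$ arises from one negative and one positive value of $Y$. The next lemma compares their weights. Its proof counts zeros of exponential sums and is given in App. A.

**Lemma 3.** *Let $\gamma$ be admissible and let $w(x):=\alpha-\Pr(Y<0\mid\phi(Y)=x)$. There is an $x_0\in(0,\infty]$ such that $w$ is negative on $(0,x_0)$ and positive on $(x_0,\infty)$.*

We exploit this single sign change in the manner of total positivity [10]. Let $W:=\phi(Y)-\phi(Y')$ and $Z:=\alpha-\mathbf 1[Y<Y']$. For $j=0,1,2$, let
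$$M_j:=\mathbb E\big[Z\,|W|^j\,\mathbf 1[W>0]\big],\qquad M'_j:=\mathbb E\big[Z\,|W|^j\,\mathbf 1[W<0]\big].$$

**Lemma 4.** *Let $\gamma$ be admissible and $j\in\{0,1\}$. If $M_j\ge0$, then $M_{j+1}>0$. If $M'_j\ge0$, then $M'_{j+1}>0$.*

*Proof.* Mirroring replaces $(Y,Y',W)$ by $(-Y',-Y,-W)$, so it suffices to prove the first statement.

If $W>0$, then $Y'$ lies in the interior of the interval $\{y:\phi(y)\le\phi(Y)\}$, and $Y$ is an endpoint of this interval. In that case, $Y<Y'$ holds if and only if $Y<0$. With $\xi:=\phi(Y)$, independence gives
$$M_j=\mathbb E[F_j(\xi)\,w(\xi)],\qquad F_j(x):=\mathbb E\big[(x-\phi(Y'))^j\,\mathbf 1[\phi(Y')<x]\big].$$

The product of $(x-\phi(y))^j\,\mathbf 1[\phi(y)<x]$ and the density of $Y'$ is log-concave in $(x,y)$. By Prékopa's theorem [14], integrating a log-concave function over one variable leaves a log-concave function. Hence $F_j$ is log-concave, and it is positive on $(0,\infty)$. Consider
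$$R(x):=\frac{F_{j+1}(x)}{F_j(x)}=(j+1)\int_0^x\frac{F_j(x-u)}{F_j(x)}\,du.$$
By log-concavity, the integrand is nondecreasing in $x$. As the range of integration grows, $R$ is strictly increasing.

If $M_j\ge0$, then $x_0$ in Lemma 3 is finite, and
$$M_{j+1}-R(x_0)M_j=\mathbb E\big[F_j(\xi)\,(R(\xi)-R(x_0))\,w(\xi)\big]>0.\qquad ∎$$

**Lemma 5.** *Let $\gamma$ be admissible at $z$.*

*(i) If $f_\gamma'(0)=0$, then $f_\gamma''(0)<0$.*

*(ii) $f_\gamma$ has no local minimum of value at most $\alpha$.*

*Proof.* (i): Moving by $t$ along the line increases $A+B$ by $t$, decreases $C+D$ by $t$, and leaves $\varepsilon$ and $\varepsilon'$ unchanged. By (3), for small $|t|$,
$$f_\gamma(t)-\alpha=-\,\mathbb E[Ze^{-tW}]\,/\,\mathbb E[e^{-tW}].$$
We have $M_0+M_0'=\mathbb E[Z]=0$ and $M_1-M_1'=f_\gamma'(0)=0$, and therefore $f_\gamma''(0)=-(M_2+M_2')$. One of $M_0$ and $M_0'$ is nonnegative, so Lemma 4 gives $M_1=M_1'>0$. A second application gives $M_2>0$ and $M_2'>0$.

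(ii): The conditions $\gamma\le A/(A+B)$ and $\gamma\ge C/(C+D)$ say that $\varepsilon\ge0$ and $\varepsilon'\le0$, so they do not change along the line. The conditions $\gamma\le1-\alpha$ and $\gamma\ge\alpha$ persist when $\alpha$ decreases. Thus $\gamma$ is admissible at every point of the line with $S\le\alpha$, and (i) applies there. ∎

To locate the tangent slope, we use two auxiliary points. Let $z'=(k',a')\in\Omega$ satisfy $S(z')\ge\alpha$. We call $z'$

- a *right witness* for $z$ if $k'>k$ and $H_{\gamma_0}(z')\ge H_{\gamma_0}(z)$,
- a *left witness* for $z$ if $k'<k$ and $H_{\gamma_1}(z')\ge H_{\gamma_1}(z)$.

Mirroring exchanges the two notions.

**Lemma 6.** *If a table $z$ with $S(z)<1/2$ has a left and a right witness, then some $\gamma$ supports $z$.*

*Proof.* By Lemma 1(iii), a right witness yields a $t>0$ with $f_{\gamma_0}(t)\ge\alpha$. If $f'_{\gamma_0}(0)$ were negative, $f_{\gamma_0}$ would have a local minimum below $\alpha$ in $(0,t)$, contradicting Lemma 5(ii). Hence $f'_{\gamma_0}(0)\ge0$. Likewise, $f'_{\gamma_1}(0)\le0$. By continuity, some admissible $\gamma$ satisfies $f_\gamma'(0)=0$.

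By Lemma 5(i), $f_\gamma$ has a strict local maximum at $0$. Any $t\neq0$ with $f_\gamma(t)\ge\alpha$ would again force a local minimum below $\alpha$. So $f_\gamma(t)<\alpha$ for all $t\ne0$ in its domain.

Now let $z'=(k',a')\ne z$ be a table with $H_\gamma(z')\ge H_\gamma(z)$. If $k'\ne k$, then Lemma 1(iii) gives $S(z')\le f_\gamma(k'-k)<\alpha$. If $k'=k$, then $a'>a$, the sum (1) loses a positive term, and again $S(z')<\alpha$. ∎

Right witnesses are provided by tail estimates, which we defer to App. B.

**Lemma 7.** *A table $z$ with $c\ge1$ has a right witness if $S(z)\le1/16$, and also if $S(z)<\min\{1/2,\rho^2\}$.*

**Theorem 8.** *Every table $z$ with $S(z)\le1/16$ is supported by some $\gamma\in(0,1)$.*

*Proof.* By Lemma 2, we may assume $b,c\ge1$. Lemma 7 and its mirror image provide both witnesses, and Lemma 6 applies. ∎

The proof works for arbitrary positive integers $m$ and $q$. Thus, for Fisher's one-sided test with any two sample sizes and any level up to $1/16$, no rejected table lies in the convex hull of the accepted ones. This covers the customary level of $5\%$. Some bound on the level is necessary: for $m=q=3$, the table $(2,1)$ has $S=4/5$ and lies between $(0,0)$ and $(6,3)$, which both have $S=1$. A related result in one parameter is the convexity of the median of the gamma distribution [4].

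Some graphs have no clustering of surprise at most $1/16$. To cover these as well, we compare with clusterings into cliques.

**Lemma 9.** *Let $G'$ be any graph with $m'$ edges and $q'$ non-edges. Let $\kappa$ be the maximum number of intracluster edges in a clustering of $G'$ into cliques.*

*(i) $m'\le\kappa\,(q'+1)$.*

*(ii) If $G'=G$, $q\ge2$ and $\kappa\ge2$, then $S(\kappa,\kappa)<\min\{1/2,\rho^2\}$.*

*Proof.* Let $s_1\ge s_2\ge\cdots$ be the clique sizes in a clustering that attains $\kappa$. For $i<j$, every vertex of the $j$-th clique has a non-neighbor in the $i$-th, since otherwise moving it there would gain an edge. Thus $q'\ge\sum_j(j-1)s_j$, and the number of intercluster pairs is
$$\sum_{i<j}s_is_j\le s_1q'. \tag{4}$$

(i): By (4), $m'\le\kappa+(s_1-1)q'$. Moreover, $s_1-1\le\binom{s_1}2\le\kappa$.

(ii): Since $\kappa\geq 2$, we have $S(\kappa,\kappa)=\binom m\kappa/\binom p\kappa<\rho^2$, and also $\kappa\ge s_1$. So (4) gives $p-\kappa\le\kappa q$, and
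$$S(\kappa,\kappa)=\binom{p-\kappa}{q}\Big/\binom pq\le\Big(1+\frac{\kappa}{p-\kappa}\Big)^{-q}\le\Big(1+\frac1q\Big)^{-q}<\frac12.\qquad ∎$$

**Theorem 10.** *Let $\zeta$ be an optimal clustering of $G$. There is a $\gamma\in(0,1)$ such that*
$$i_e(\zeta')-\gamma\, i_p(\zeta')<i_e(\zeta)-\gamma\, i_p(\zeta)$$
*for every clustering $\zeta'$ with $z(\zeta')\ne z(\zeta)$. In particular, $\zeta$ solves CPM at resolution $\gamma$, and every solution of CPM at this resolution has optimal surprise.*

*Proof.* Let $z=(k,a):=z(\zeta)$. By optimality, any $\gamma$ that supports $z$ has the required property, so by Lemma 2 we may assume $b,c\ge1$. Clustering only the two ends of one edge gives surprise $\rho<1$. Hence $a,d\ge1$ and $q=b+d\ge2$. Let $\kappa$ be as in Lemma 9 for $G$.

*Case 1: $\kappa\ge2$.* By Lemma 9(ii), $S(z)<\min\{1/2,\rho^2\}$, so Lemma 7 provides a right witness.

For a left witness, apply Lemma 9(i) inside each cluster of $\zeta$. Each cluster has at most $b$ non-edges, so we obtain a refinement of $\zeta$ into cliques with $\kappa'$ intracluster edges, where $a/(b+1)\le\kappa'\le a<k$. By optimality, $S(\kappa',\kappa')\ge S(z)$. For $\mu:=A/(A+B)=a/(k+1)$,
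$$H_\mu(\kappa',\kappa')=\frac{\kappa'(b+1)}{k+1}\ge\frac a{k+1}=H_\mu(z).$$
As $\kappa'<k$, this inequality persists when $\mu$ is increased to $\gamma_1$. So $(\kappa',\kappa')$ is a left witness, and Lemma 6 applies.

*Case 2: $\kappa=1$.* Then $G$ contains neither a triangle nor two disjoint edges, so it is a star together with isolated vertices. A clustering with $a'$ intracluster edges has at least $\binom{a'+1}2$ intracluster pairs. For $\zeta$ this is an equality, because the clusters of an optimal clustering are connected [6, Prop. 2(iv)]. For $1/(a+1)<\gamma<1/a$, the expression $a'-\gamma\binom{a'+1}2$ has its unique integer maximum at $a'=a$. ∎

Optimal clusterings thus inherit the structure of CPM optima (cf. [17,18]). Part (i) below strengthens the connectivity property just used.

**Corollary 11.** *Let $\zeta$ be an optimal clustering and let $\gamma$ be as in Theorem 10.*

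*(i) Every cut of a cluster into nonempty parts $X$ and $X'$ has more than $\gamma|X||X'|$ edges. Any two clusters $K$ and $K'$ are joined by fewer than $\gamma|K||K'|$ edges.*

*(ii) Vertices with the same closed neighborhood lie in the same cluster.*

*(iii) Isomorphic connected components of $G$ have equal numbers of intracluster edges and equal numbers of intracluster pairs.*

*Proof.* (i): Splitting or merging changes $z(\zeta)$ and therefore strictly decreases $H_\gamma$.

(ii): Suppose two such vertices $u$ and $v$ are separated. Consider moving $u$ to the cluster of $v$, and alternatively $v$ to the cluster of $u$. The two changes of $H_\gamma$ add up to $2(1-\gamma)>0$, so one of the moves is an improvement.

(iii): By (i), no cluster meets two components. Copying the clustering of one component to the other shifts $z(\zeta)$ by some vector, and copying in the other direction shifts it by the opposite vector. These shifts cannot both decrease $H_\gamma$, so the vector is zero. ∎

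## 4 Exact Solutions

By Theorem 10, it suffices to evaluate $S$ at the vertices of the upper convex hull of the points $z(\zeta)$. We use this first for general graphs and then for trees.

**Parametric Search.** The vertices can be listed with the method of Eisner and Severance [5]. Start with the points $z_1$ and $z_2$ of CPM solutions at resolutions $\gamma_{\max}>\gamma_{\min}$. If they differ, solve CPM at the slope of the segment $z_1z_2$. If the solution $z_3$ lies strictly above the segment, recurse on $z_1z_3$ and $z_3z_2$.

If the hull has $N$ sides between $z_1$ and $z_2$, this finds all vertices in between with $O(N+1)$ calls, all at resolutions in $[\gamma_{\min},\gamma_{\max}]$. Each call can be written as an integer linear program whose only constraints enforce transitivity. In contrast to [6], the number of intracluster edges is never prescribed.

**Theorem 12.** *An optimal clustering can be found by solving $O(\min\{m,(mq)^{1/3}\})$ instances of CPM on $G$ and evaluating $S$ once for each. In particular, $O(n^{4/3})$ instances always suffice.*

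*Proof.* The slopes of the hull are fractions with denominator at most $p$. Hence the choice $\gamma_{\min}=1/(2p)$, $\gamma_{\max}=1-1/(2p)$ reaches every vertex that uniquely maximizes $H_\gamma$ for some $\gamma\in(0,1)$.

Along each of the $N$ sides, $(a,b)$ grows by a vector of positive integers, and these vectors are distinct. This gives $N\le m$, as in [7]. For the second bound we use the classical counting argument for lattice polygons (cf. [9]). Let $b_2\le q$ be the number of intracluster non-edges at $z_2$. At most $N/3$ of the vectors have first entry above $3m/N$, and at most $N/3$ have second entry above $3b_2/N$. Counting the others gives $N/3\le9mb_2/N^2$, that is,
$$N\le3\,(m\,b_2)^{1/3}. \tag{5}$$
∎

**Trees.** On a tree, the linear objective removes the number of cut edges from the state of the dynamic program in [6]. If the degrees are small, only large resolutions have to be examined. This is the content of the next lemma, which is proved in App. C.

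**Lemma 13.** *There are constants $\beta$ and $n_0$ with the following property. If $G$ is a tree with $n\ge n_0$ vertices and maximum degree $\Delta\le n/\ln^3n$, then Theorem 10 holds with some $\gamma\ge1/(\beta\Delta\ln^2n)$.*

**Theorem 14.** *An optimal clustering of a tree with maximum degree $\Delta$ can be computed in $O(n^3)$ time, and also in $\tilde O(n^{5/3}\Delta^{4/3})$ time.*

*Proof.* The clusters of a CPM solution are connected. Detaching a leaf of a cluster $K$ changes $H_\gamma$ by $\gamma(|K|-1)-1$. So all clusters have at most $L:=\min\{n,\lfloor1+1/\gamma\rfloor\}$ vertices.

Root the tree and attach the subtrees of the children of each vertex $u$ one at a time. For $s\le L$, let $T_u(s)$ be the best value of $H_\gamma$ on the part built so far, over clusterings into subtrees of size at most $L$ in which the cluster of $u$ has size $s$. Initially, $T_u(1)=0$ and all other entries are $-\infty$. Attaching a child $v$ replaces $T_u(s)$ by
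$$\max\Big\{T_u(s)+\max_{s'}T_v(s'),\ \max_{s_1+s_2=s}\big(T_u(s_1)+T_v(s_2)+1-\gamma s_1s_2\big)\Big\},$$
where the first option cuts the edge $uv$ and the second keeps it.

Joining parts with $n_1$ and $n_2$ vertices takes $O(\min\{n_1,L\}\cdot\min\{n_2,L\})$ time. Charge this to the pairs formed by the last $\min\{n_1,L\}$ vertices of the first part and the first $\min\{n_2,L\}$ vertices of the second, in preorder. Each pair is charged at most once, and its vertices are less than $2L$ positions apart. So CPM is solved in $O(nL)$ time, and backtracking yields the clustering.

The sum (1) has at most $n$ terms. The ratio of consecutive nonzero terms is a quotient of $O(\log n)$-bit integers, and the first term is a product of $O(n)$ such quotients. Binary splitting [8] therefore evaluates and compares surprise values exactly in $\tilde O(n)$ time.

By Theorem 12, $O(n)$ calls suffice, which gives the bound $O(n^3)$. This implies the second bound if $\Delta>n/\ln^3n$ or $n<n_0$. Otherwise, Lemma 13 allows us to take $\gamma_{\min}=1/\Lambda$ with $\Lambda:=\lceil\beta\Delta\ln^2n\rceil$. Then $L\le\Lambda+1$ in every call, and $b_2\le n\Lambda/2$. By (5), there are $O(n^{2/3}\Lambda^{1/3})$ calls, each of which costs $\tilde O(n\Lambda)$. ∎

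## 5 Conclusion

Minimizing surprise amounts to choosing a resolution for the constant Potts model. This holds for the exact hypergeometric measure and for graphs of every size. Scanning the CPM optima and keeping the one of least surprise is therefore an exact method, and every polynomial-time algorithm for CPM on a graph class yields one for surprise.

We have not optimized the level $1/16$ in Theorem 8, and its best value remains open. It would also be interesting to know whether all trees can be handled in subquadratic time, and how parametric search compares in practice with the pruning rules of [6].

## A Proof of Lemma 3

For $x>0$, let $y_-<0<y_+$ be the solutions of $\phi(y)=x$. Their distance $\delta:=y_+-y_-$ increases from $0$ to $\infty$ with $x$. With $P(y):=\gamma e^y/(1-\gamma+\gamma e^y)$, we have $\phi'=P-\gamma$ and
$$\phi(y+u)-\phi(y)=\ln\big(1-P(y)+P(y)e^u\big)-\gamma u.$$
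This difference vanishes for $(y,u)=(y_-,\delta)$ and for $(y,u)=(y_+,-\delta)$. Solving for $P(y_\pm)$ gives
$$-\phi'(y_-)=\frac{h_\gamma(\delta)}{e^\delta-1},\qquad \phi'(y_+)=\frac{h_{1-\gamma}(\delta)}{e^\delta-1},\qquad h_\gamma(\delta):=\gamma e^\delta+1-\gamma-e^{\gamma\delta}.$$

By (3), the conditional odds of $Y>0$ against $Y<0$ are $e^{\varepsilon\delta}\,|\phi'(y_-)|/\phi'(y_+)$. Hence $w(x)$ has the sign of
$$\psi(\delta):=\varepsilon\delta-g(\delta)-\lambda,\qquad\text{where}\quad g:=\ln\frac{h_{1-\gamma}}{h_\gamma},\quad \lambda:=\ln\frac{1-\alpha}{\alpha}>0.$$

Both $h_\gamma$ and $h_{1-\gamma}$ are positive for $\delta\neq0$ and equal $\gamma(1-\gamma)\delta^2/2+O(\delta^3)$ near $0$. Moreover, $h_\gamma(-\delta)=e^{-\delta}h_{1-\gamma}(\delta)$. Thus $g$ is odd, tends to $0$ as $\delta\to0$, and tends to $\ln\frac{1-\gamma}\gamma$ as $\delta\to\infty$. In particular, $\psi$ is negative near $0$.

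We use that, by Rolle's theorem, a nonzero linear combination of $r$ real exponentials has at most $r-1$ real zeros, counted with multiplicity.

*Case 1: $\gamma\le1/2$.* We claim that $g(\delta)/\delta$ is nonincreasing on $(0,\infty)$. (The limiting case $\gamma\to0$ of this claim appears in [11, Lemma 3], with a different proof.) For $\gamma=1/2$ we have $g=0$, so let $\gamma<1/2$.

For any real $\mu$, the function $e^{\mu\delta}h_\gamma(\delta)-h_{1-\gamma}(\delta)$ combines at most six exponentials. It is not identically zero, because $g$ has a finite nonzero limit. It has a zero of order at least three at $0$. Its other zeros are the nonzero solutions of $g(\delta)=\mu\delta$, and these come in pairs $\pm\delta$. So at most one of them is positive.

Therefore $g(\delta)/\delta$ is injective, and hence monotone, on $(0,\infty)$. It is positive for large $\delta$ and tends to $0$, which proves the claim. It follows that $\psi(\delta)/\delta=\varepsilon-g(\delta)/\delta-\lambda/\delta$ is strictly increasing, which gives the required sign pattern.

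*Case 2: $\gamma>1/2$.* For any real $\mu$, the function $e^\mu h_\gamma-h_{1-\gamma}$ is a nonzero combination of at most four exponentials with a zero of order at least two at $0$. So $g$ is injective on $(0,\infty)$, and $-g$ increases strictly from $0$ to $\ln\frac\gamma{1-\gamma}$.

If $\varepsilon\ge0$, then $\psi$ is strictly increasing. If $\varepsilon<0$, then $\gamma>A/(A+B)$, and admissibility forces $\gamma\le1-\alpha$. In that case $\psi<\ln\frac\gamma{1-\gamma}-\lambda\le0$ throughout, and we take $x_0=\infty$. ∎

## B Proof of Lemma 7

Let $\alpha:=S(z)$ and $\sigma:=C/(C+D)$. We have $C\ge2$, and $a,d\ge1$ because $\alpha<1$.

*Claim: For real $j$ with $0<j\le3d/4$,*
$$\alpha\le4^c\,r(j)^{3d/(4j)},\qquad\text{where } r(j):=\prod_{i=q+1}^p\Big(1-\frac ji\Big). \tag{6}$$

*Proof of the claim:* Generate the random order from the proof of Lemma 1 by inserting the edges one at a time into the list of non-edges. Let $X$ count the edges that end up behind the $(b+1)$-th non-edge, so that $\alpha=\Pr(X\le c)$. When the list has $i$ gaps, at least $d$ of them lie behind this non-edge, whatever happened before. Markov's inequality gives
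$$\alpha\le4^c\,\mathbb E[4^{-X}]\le4^c\prod_{i=q+1}^p\Big(1-\frac{3d}{4i}\Big).$$
By Bernoulli's inequality, each factor is at most $(1-j/i)^{3d/(4j)}$. This proves the claim.

*Case 1: $\alpha\le1/16$.* Let $j:=d/C$, and let $z'$ be the point whose parameters $(A,B,C,D)$ are $(m,\,q+1-j,\,1,\,j)$. It lies to the right of $z$ on the line of slope $\sigma\ge\gamma_0$ through $z$. So it is a right witness provided that $S(z')\ge\alpha$.

By (2), $S(z')=\Pr(U<V)$ for independent $U\sim\mathrm{Beta}(m,1)$ and $V\sim\mathrm{Beta}(q+1-j,j)$. Thus $S(z')=\mathbb E[V^m]=r(j)$. If $r(j)\ge1/16$, we are done. Otherwise, (6) and $C\ge2$ give
$$\alpha\le4^{C-1}r(j)^{3C/4}\le4^{C-1}\,16^{1-3C/4}\,r(j)=4^{1-C/2}\,r(j)\le r(j).$$

*Case 2: $\alpha<\min\{1/2,\rho^2\}$.* It suffices to show $\alpha<\sigma$. Indeed, then $\gamma_0<\sigma$, and on moving right along the line of slope $\gamma_0$, the parameter $D$ reaches $0$ while $C$ is still positive. That point has $S=1$ and is a right witness. We may assume $\sigma<\min\{1/2,\rho^2\}$, since otherwise $\alpha<\sigma$ is immediate.

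*Case 2a: $\rho<1/2$.* Let $u:=\sqrt\sigma<\rho$. Then $d=C(1-u^2)/u^2>3C$. Since $u<1/2$,
$$-(1-u^2)\ln(1-u)\ge(1-u^2)\Big(u+\frac{u^2}2+\frac{u^3}3\Big)=u+u^2\Big(\frac12-\frac{2u}3-\frac{u^2}2-\frac{u^3}3\Big)\ge u.$$
As $r(1)=1-\rho<1-u$, this gives $r(1)^d\le e^{-C/u}$. We apply (6) with $j=1$, and use $C\ge2$ and $4e^{-3/(4u)}<4e^{-3/2}<1$:
$$\alpha\le\tfrac14\big(4e^{-3/(4u)}\big)^C\le4e^{-3/(2u)}<u^2=\sigma.$$
The last inequality holds because $4u^{-2}e^{-3/(2u)}$ is increasing on $(0,1/2]$ and equals $16e^{-3}<1$ at $1/2$.

*Case 2b: $\rho\ge1/2$.* Let $l:=c+d$ and $\pi_i:=\binom mi\binom q{l-i}/\binom pl$ for $0\le i\le l$. This is the distribution of the number of edges among $l$ random pairs, so $\alpha=\pi_0+\dots+\pi_c$. From $\sigma<1/2$ we get $l\ge2c+2$.

Since $m\ge q$, the quotient $\binom mi/\binom qi$ is nondecreasing for $0\le i\le q$. Hence $\pi_i\le\pi_{l-i}$ for $i\le l/2$. The sequence $(\pi_i)$ is strictly log-concave on its support, and thus unimodal. So $\pi_j\ge\pi_i$ whenever $i\le j\le l-i$.

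It follows that $\pi_0\le\dots\le\pi_c$, and that each of the $l-2c-1$ middle terms is at least $\pi_c\ge\alpha/(c+1)$. The last $c+1$ terms add up to at least $\alpha$. Therefore
$$1\ge2\alpha+(l-2c-1)\frac{\alpha}{c+1}=\frac\alpha\sigma.$$
Equality would force $\pi_{c-1}=\pi_c=\pi_{c+1}>0$, contradicting strict log-concavity. ∎

## C Proof of Lemma 13

Let $z=(k,a)$ be the table of an optimal clustering. All estimates below are for large $n$, uniformly in $\Delta\le n/\ln^3n$.

*Claim 1: $S(z)\le1/16$, $k=o(p)$, $a\ge m/\ln(ep)$ and $k/a=O(\Delta\ln n)$.*

*Proof of Claim 1:* Let $t:=\lceil\log_2n\rceil$. Root the tree and repeatedly cut off a minimal rooted subtree with at least $t$ vertices, until fewer than $t$ vertices remain. This cuts at most $n/t$ edges and produces clusters of size at most $\Delta t$. The table $(k_0,a_0)$ of this clustering satisfies $k_0/p\le\Delta t/m<1$ and $a_0\ge m-n/t$. A union bound over the sets of $a_0$ edges, together with $n^{n/t}\le2^n\le4^m$, gives
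$$S(z)\le S(k_0,a_0)\le2^m(\Delta t/m)^{m-n/t}\le y^{-m},\qquad y:=\frac m{8\Delta t}.$$
Since $y\to\infty$, we have $S(z)\le1/16$.

On the other hand, $S(z)\ge\binom ka/\binom pa\ge x^{-a}$ for $x:=ep/k$. So $a\ln x\ge m\ln y$. This yields $x\ge y\geq e$, and hence $k=o(p)$ and $a\ge m/\ln(ep)$. As $\ln x/x$ decreases for $x\geq e$,
$$\frac ka=\frac{ep}{xa}\le\frac{ep}{m\ln y}\cdot\frac{\ln x}x\le\frac{ep}{my}=O(\Delta\ln n).$$
This proves Claim 1.

Let $j:=\lceil6(k/a)\ln n\rceil$. By Claim 1, $j=O(\Delta\ln^2n)=o(n)$ and $j\le k$. Since the tree is connected and $S(z)<1$, we have $c\ge1$. Together with $k+j=o(p)$, this shows that $(k+j,a)$ and $(k+j,a+1)$ are tables.

*Claim 2: $S(k+j,a+1)\ge S(k,a)$.*

*Proof of Claim 2:* Replace $k$ by $k+j$ in a nonzero term of (1). The factor $\binom ki$ is multiplied by at least $(1+j/k)^a\ge e^{aj/(2k)}\ge n^3$. The factor $\binom{p-k}{m-i}$ is multiplied by at least $(1-j/(p-k-m))^m\ge1/2$, since $jm=o(p)$. Hence
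$$S(k+j,a)\ge\tfrac12n^3\,S(k,a).$$
In the sum for $S(k+j,a)$, the ratio of the first term to the second is
$$\frac{(a+1)(p-k-j-c+1)}{(k+j-a)\,c}\le np.$$
So $S(k+j,a)\le(np+1)\,S(k+j,a+1)\le\frac12n^3\,S(k+j,a+1)$. This proves Claim 2.

By Claim 1 and Theorem 8, some $\gamma$ supports $z$, and any such $\gamma$ satisfies the conclusion of Theorem 10. Claim 2 then gives $a+1-\gamma(k+j)<a-\gamma k$. Hence $\gamma>1/j$, where $j=O(\Delta\ln^2n)$. ∎
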